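# The Limits of Parallel Score Ascent: Sharp Lower Bounds for Markovian Gradients with Adaptive Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chain score ascent minimizes the inclusive Kullback–Leibler divergence using Markov kernels that depend on the current variational parameter. Its parallel version runs $N$ chains, accepting slow mixing in return for a gradient variance of order $1/N$. This paper determines how much that exchange can guarantee. We consider kernels that all preserve the posterior, mix in time $\tau$, and are $\ell$-Lipschitz in the parameter. At stepsize $\gamma$, the number of chains needed to guarantee a fixed small error in every dimension is $\exp\Theta(\tau\sqrt{\gamma\ell})$, whereas one sequential chain needs only $O(\tau)$ transitions per iteration. For $\ell=1$ and the best constant stepsize, the worst-case iteration complexity of the parallel scheme is $\Theta(\tau+\tau^2/\log^2(2N))$. For small stepsizes, we also determine the worst-case long-run error up to constants, as a function of $\gamma,\tau,\ell,N$ and the dimension.

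## 1 Introduction

Variational inference approximates a posterior $\pi$ by a member $q(\cdot;\lambda)$ of a tractable family. One criterion for choosing $\lambda\in\mathbb R^d$ is the inclusive Kullback–Leibler (KL) divergence
$$f(\lambda)=d_{\mathrm{KL}}(\pi\,\|\,q(\cdot;\lambda)).$$
Its gradient is a posterior expectation. Markovian score climbing (Naesseth et al., 2020) and joint stochastic approximation (JSA, Ou and Song, 2020) estimate this expectation with a Markov chain whose kernel is tuned by $\lambda$.

Kim et al. (2022) unified these methods as Markov chain score ascent (MCSA) and compared them through their mixing rates and gradient variances. Drawing on convergence results for Markov chain gradient descent, they argued that variance matters more. This led them to parallel MCSA (pMCSA), which spends a budget of $N$ transitions on $N$ separate chains.

These chains share a parameter. Each of them moves $\lambda$, and $\lambda$ determines how all of them move next. Neither the mixing rate at fixed $\lambda$ nor the conditional variance measures this feedback.

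In this paper, we show that its strength is governed by $\tau\sqrt{\gamma\ell}$. When this quantity is small, parallel chains reduce the error at least linearly. Once it exceeds a constant multiple of $\log(2N)$, the error can stay bounded away from zero. The chains can then pass a perturbation to one another faster than they forget it.

**Contribution Summary**

❶ We prove dimension-free guarantees for pMCSA that account for feedback (**Section 3, Theorem 1**).

❷ Under weak feedback, we prove a matching lower bound and find the exact dependence on dimension (**Section 4.1, Theorem 2, Proposition 2**).

❸ Our main result constructs Lipschitz, uniformly mixing kernels for which exponentially many chains do not remove the bias (**Section 4.2, Theorem 3**).

❹ We deduce the worst-case number of chains and of iterations (**Section 4.3, Corollary 1**).

## 2 Background

### 2.1 Score Ascent with Parallel and Sequential Chains

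**Algorithms.** Let $s(\lambda;z)=\nabla_\lambda\log q(z;\lambda)$, and let $K_\lambda$ be a jointly measurable family of $\pi$-invariant kernels on a standard Borel space. Both methods that we study repeat
$$\lambda_t=\lambda_{t-1}+\frac{\gamma}{N}\sum_{n=1}^N s(\lambda_{t-1};z_t^n).$$
In pMCSA, the states $z_t^n\sim K_{\lambda_{t-1}}(z_{t-1}^n,\cdot)$ are drawn independently given the past. In JSA, $z_t^1,\dots,z_t^N$ are successive transitions of $K_{\lambda_{t-1}}$, starting from $z_{t-1}^N$.

**Error Measures.** The initial states are arbitrary and $\lambda_0$ is bounded. We write
$$\Delta=\mathbb Ef(\lambda_0)-\inf f,\qquad \mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\lambda_t)\|^2,\qquad \mathcal E_\infty=\limsup_{T\to\infty}\mathcal E_T .$$
The symbols $c$ and $C$ denote positive absolute constants.

### 2.2 Markov Chain Gradient Descent with Adaptive Kernels

**Fixed Kernels.** Duchi et al. (2012) and Doan et al. (2020) analyze noise that evolves independently of the iterates. In that setting, the optimal dependence on the mixing time is linear (Nagaraj et al., 2020; Even, 2023; Beznosikov et al., 2023).

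**Adaptive Kernels.** Parameter-dependent kernels are usually handled through the Poisson equation (Andrieu and Moulines, 2006; Karimi et al., 2019). The standard bound on the Lipschitz constant of its solution contains $\ell\tau^2$ (Laitinen and Vihola, 2024, Lemma 8). The resulting guarantees require $\gamma\ell\tau^2\lesssim1$. They leave open whether the square is necessary when all kernels have the same invariant law, and whether parallel chains can compensate for it.

## 3 Score Ascent under Feedback

### 3.1 Technical Assumptions

**Assumption 1 (Mixing).** $K_\lambda(z,\cdot)\ge\pi/\tau$ for all $\lambda$ and $z$, where $\tau\ge4$ is an integer.

**Assumption 2 (Lipschitz kernels).** $d_{\mathrm{TV}}(K_\lambda(z,\cdot),K_{\lambda'}(z,\cdot))\le\ell\|\lambda-\lambda'\|$ for all $\lambda,\lambda',z$.

**Assumption 3 (Score).** Each $s(\cdot;z)$ is continuously differentiable and $1$-Lipschitz, and $\nabla f(\lambda)=-\mathbb E_\pi s(\lambda;z)$. The noise $\xi(\lambda,z)=-s(\lambda;z)-\nabla f(\lambda)$ satisfies $\|\xi\|\le1$.

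Throughout, we take $\gamma\le\ell\le1/\gamma$ and define the *feedback rate*
$$\omega=\sqrt{\gamma\ell}\in[\gamma,1].$$
The unit constants in Assumption 3 are a normalization. A $\beta$-Lipschitz score with noise bound $L$ corresponds to replacing $(\gamma,\ell)$ by $(\gamma\beta,\ell L/\beta)$.

**Relation to MCSA.** The independent Metropolis–Hastings (IMH) kernel of Kim et al. satisfies Assumption 1 whenever $\tau$ bounds the importance weights. If the score is bounded, its off-diagonal transition density is log-Lipschitz in $\lambda$, which gives Assumption 2. Conversely, every instance of our assumptions has the two properties that motivate pMCSA. Its product kernel mixes at the geometric rate $1-1/\tau$, and its gradient has conditional variance at most $1/N$.

**Table 1: Worst-Case Long-Run Error over All Dimensions**

| Algorithm | Regime | $\mathcal E_\infty$ | Reference |
|---|---|---|---|
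| pMCSA | $\omega\tau\le1/22$ | $\Theta(\gamma\tau/N+\gamma^2\ell^2\tau^4/N^2)$ | Theorems 1, 2 |
| pMCSA | $\omega\tau\ge1/22$ | at most $4N^{-1/(22\omega\tau)}$ | Theorem 1 |
| pMCSA | $\omega\tau\ge C\log(2N)$ | $\Theta(1)$ | Theorems 1, 3 |
| JSA | all | at most $2\tau/N$ | Proposition 1 |

### 3.2 Parallel Markov Chain Score Ascent

**Theorem 1.** *Under Assumptions 1–3, pMCSA satisfies*
$$\mathcal E_T\le\frac{2\Delta}{\gamma T}+\frac\tau T+4N^{-\min\{1,\,1/(22\omega\tau)\}}.\tag{1}$$
*If $\omega\tau\le1/22$, it also satisfies*
$$\mathcal E_T\le\frac{2\Delta}{\gamma T}+C\left(\frac\tau T+\frac{\gamma\tau}N+\frac{\gamma^2\ell^2\tau^4}{N^2}\right).\tag{2}$$

*Proof.* See Appendix A.2.

**Discussion.** The influence of one chain on the others starts at order $1/N$ and grows at exponential rate $O(\omega)$. That chain forgets its state after about $\tau$ steps. Bound (1) compares these two effects, and it stops being useful when $\omega\tau$ reaches order $\log N$. Theorem 3 shows that this threshold is correct.

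### 3.3 Joint Stochastic Approximation

For comparison, we record a standard covariance calculation.

**Proposition 1.** *Under Assumptions 1 and 3, JSA satisfies $\mathcal E_T\le2\Delta/(\gamma T)+2\tau/N$.*

*Proof.* See Appendix A.1.

**Discussion.** JSA holds $\lambda$ fixed during its $N$ transitions, so feedback has little effect once $N\gg\tau$. The limited variance reduction that Kim et al. describe for JSA concerns the opposite regime, $\tau\to\infty$ with $N$ fixed.

## 4 The Limits of Parallel Chains

Our examples have quadratic objectives. Take a distribution $\pi$ on a finite set and features $\phi(z)\in\mathbb R^d$ with $\|\phi(z)-\mathbb E_\pi\phi\|\le1$. Define
$$q(z;\lambda)=\tfrac12\pi(z)\exp\left(-\tfrac12\|\lambda-\phi(z)\|^2\right),\tag{3}$$
and put the remaining mass of $q$ on one point outside the support of $\pi$. Then $s(\lambda;z)=\phi(z)-\lambda$, as when fitting a Gaussian mean. Assumption 3 holds, and
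$$f(\lambda)-\inf f=\tfrac12\|\nabla f(\lambda)\|^2=\tfrac12\|\lambda-\mathbb E_\pi\phi\|^2 .$$
The lower bounds below therefore also apply to the excess KL divergence.

### 4.1 Weak Feedback

**Theorem 2.** *Let $\gamma\tau\le1$, $d\ge2$ and $N\ge1$. There is a $d$-dimensional instance of (3), satisfying Assumptions 1–3, on which pMCSA obeys*
$$\liminf_{t\to\infty}\mathbb E\|\nabla f(\lambda_t)\|^2\ge c\min\left\{1,\ \frac{d\gamma\tau}N,\ \frac{\gamma\tau}N+\frac{\gamma^2\ell^2\tau^4}{N^2}\right\}$$
*from every initialization.*

*Proof.* See Appendix A.3.

An entropy estimate shows that the term involving $d$ cannot be increased.

**Proposition 2.** *Suppose Assumptions 1 and 3 hold and $\gamma\le1/4$. If $(\lambda_0,z_0^1,\dots,z_0^N)$ has a bounded density with respect to $\mathrm{Leb}\otimes\pi^{\otimes N}$, then pMCSA satisfies $\mathcal E_\infty\le17d\gamma\tau/N$.*

*Proof.* See Appendix A.4.

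**Discussion.** For such initializations and $\omega\tau\le1/22$, the worst-case long-run error in dimension $d\ge2$ is thus
$$\Theta\left(\frac{\gamma\tau}N\,\min\left\{d,\ 1+\frac{\gamma\ell^2\tau^3}N\right\}\right).$$
The first factor is the error with a fixed kernel, and the second is the cost of adaptation. In the example, the additional error is a bias in $\mathbb E\lambda_t$, so averaging the iterates does not remove it.

### 4.2 Strong Feedback

The bias in Theorem 2 decreases as $1/N$, which suggests that about $\gamma\ell\tau^2$ chains should always suffice. Our main result shows that exponentially many can be needed.

**Theorem 3.** *Suppose $\omega\tau\ge C\log(2N)$. There is a finite-dimensional instance of (3), satisfying Assumptions 1–3, with the following properties.*

*(i) For some initialization with $\Delta\le1$, pMCSA has $\mathbb E\|\nabla f(\lambda_t)\|^2\ge c$ for every $t\ge0$.*

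*(ii) The same bound holds for all sufficiently large $t$ when $\lambda_0$ is the exact minimizer and the chains start from independent draws from $\pi$.*

*Proof.* See Appendix A.5.

**Construction.** Each chain leaves a faint record of its position in $\lambda$. By Assumption 2, a transition can depend on this record only with small probability. Occasionally, however, one chain reads the record and jumps to a state that lists the positions of many chains. It then pushes $\lambda$ along a coordinate reserved for that list. Listed chains respond to this coordinate and jump to a common state, where together they produce a stronger signal. Their number doubles every $O(1/\omega)$ steps and reaches order $N$ within one mixing time.

**Preserving the Posterior.** Invariance prevents a likely set of states from sending much mass to an unlikely state, and an exact list of $N$ positions is very unlikely. We resolve this by recording the positions modulo a rapidly decreasing sequence of integers. A chain that matches a detailed list moves to a much coarser list. The coarser list can be given far more mass than all the matching positions together.

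### 4.3 Computational Cost Comparison

**Corollary 1.** *Fix a sufficiently small $\epsilon>0$, and consider all instances of Assumptions 1–3 in all dimensions.*

*(a) For $\omega\tau\ge C$, the least $N$ for which pMCSA guarantees $\mathcal E_\infty\le\epsilon$ satisfies $\log N=\Theta_\epsilon(\tau\sqrt{\gamma\ell})$. For JSA, $N\ge2\tau/\epsilon$ suffices.*

*(b) Let $\ell=1$. The least $T$ for which some stepsize $\gamma\in(0,1]$ makes pMCSA guarantee $\mathcal E_T\le\epsilon$ whenever $\Delta\le1$ is*
$$\Theta_\epsilon\left(\tau+\frac{\tau^2}{\log^2(2N)}\right).$$

*Proof.* See Appendix A.6.

**Discussion.** For one chain, part (b) shows that the square of the mixing time is necessary, even with a quadratic objective and a common invariant law. Adding chains reduces this cost by at most a factor of order $\log^2(2N)$. In contrast, JSA with $N\ge4\tau/\epsilon$ and $\gamma=1$ needs at most $\lceil4/\epsilon\rceil$ iterations.

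## 5 Related Works

**Markovian Stochastic Approximation.** The closest results for adaptive kernels are those of Karimi et al. (2019), Che et al. (2024), and Allmeier and Gast (2024). The last work computes the bias to first order in a constant stepsize. Karimi et al. also give a lower bound, which concerns the dependence on the iteration count. Khodadadian et al. (2022) prove linear speedup for parallel chains with fixed kernels. We are not aware of an earlier lower bound on the number of adaptive chains.

**Failures of Adaptive MCMC.** Adaptation is known to be able to destroy stationarity (Roberts and Rosenthal, 2007). Bouchard-Côté et al. (2024) exhibit a failure of MCMC-driven optimization when mixing is not uniform in the parameter. Brown and Rosenthal (2024) prove subgeometric lower bounds for adaptive samplers. Our kernels are uniformly mixing and Lipschitz, and our bounds quantify the effect of both constants.

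**Origins of the Techniques.** Theorem 1 combines replace-one stability (Bousquet and Elisseeff, 2002) with couplings used for propagation of chaos (Sznitman, 1991). Theorem 2 is inspired by the sign-selection examples of adaptive data analysis (Dwork et al., 2015). Theorem 3 borrows the idea of storing a sample in an iterate from generalization lower bounds (Amir et al., 2021; Schliserman et al., 2024). Its doubling argument resembles rumor spreading (Frieze and Grimmett, 1985). Proposition 2 applies the entropy-production method (Guo et al., 1988), in a form familiar from information thermodynamics (Horowitz and Esposito, 2014).

## 6 Discussions

With adaptive kernels, low gradient variance compensates for slow mixing only up to a threshold. In the worst case, $N$ parallel chains tolerate a value of $\tau\sqrt{\gamma\ell}$ of order $\log N$, and no more.

**Limitations.** Our lower bounds use specially constructed, nonreversible kernels. They limit what can be deduced from mixing, variance and continuity. They do not show that IMH with the variational proposal behaves this badly. The dimension in Theorem 3 is enormous, and we have not optimized the constants. Under its hypotheses, Proposition 2 shows that a constant error requires $d\gtrsim N/(\gamma\tau)$. Finally, we treat only constant stepsizes.

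**Open Questions.** We do not know the smallest dimension in which Theorem 3 holds. The exact worst-case error for $1\ll\omega\tau\ll\log N$ also remains open.

## Appendix A: Proofs

### A.1 Preliminaries and Proof of Proposition 1

Write $p=1/\tau$, $G_t=\|\nabla f(\lambda_t)\|$, $\xi_t^n=\xi(\lambda_{t-1},z_t^n)$ and $\bar\xi_t=N^{-1}\sum_n\xi_t^n$. The update is $\lambda_t=\lambda_{t-1}-\gamma(\nabla f(\lambda_{t-1})+\bar\xi_t)$. Since $\nabla f$ is $1$-Lipschitz and $\gamma\le1$,
$$f(\lambda_t)-f(\lambda_{t-1})\le-\tfrac\gamma2G_{t-1}^2+\tfrac\gamma2\|\bar\xi_t\|^2,\tag{4}$$
$$f(\lambda_t)-f(\lambda_{t-1})\le-\gamma G_{t-1}^2-\gamma\langle\nabla f(\lambda_{t-1}),\bar\xi_t\rangle+\gamma^2\left(G_{t-1}^2+\|\bar\xi_t\|^2\right).\tag{5}$$

Assumption 1 gives $K_\lambda=p\pi+(1-p)R_\lambda$ for a $\pi$-invariant kernel $R_\lambda$. We implement each transition with an independent coin. With probability $p$ the chain *resets* to a draw from $\pi$, and otherwise it uses $R_\lambda$. Under Assumption 2, $R_\lambda$ is $2\ell$-Lipschitz in total variation.

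The function $\xi(\lambda,\cdot)$ is centered under $\pi$, so $\|K_\lambda^j\xi(\lambda,\cdot)\|\le(1-p)^j$ pointwise. For JSA, this gives
$$\mathbb E\|\bar\xi_t\|^2\le N^{-2}\sum_{n,n'}(1-p)^{|n-n'|}\le2\tau/N .$$
Summing (4) proves Proposition 1. ∎

### A.2 Proof of Theorem 1

**Coupling.** Fix $t$ and a chain, labeled $1$. Condition on its last reset up to time $t$ occurring at step $r\in[1,t]$, and on the history through step $r-1$. Write $\mathbb E'$ for this conditional expectation, and let $a=t-r$.

We introduce two auxiliary processes.

- The *copy* $(\lambda',z'^1,\dots,z'^N)$ starts from the true state at time $r-1$. It follows pMCSA, except that its first chain never moves.
- The *probe* starts from $\tilde z_r=z_r^1$ and uses $R_{\lambda'_{u-1}}$ at each step $u>r$. It does not affect the copy.

At each step, couple the pairs $(z^1,\tilde z)$ and $(z^n,z'^n)$, $n\ge2$, maximally and independently given the past. The transitions of the copy and the probe then depend only on their own joint state, and the copy evolves autonomously. Given the whole path of the copy, the probe starts from $\pi$ and uses $\pi$-invariant kernels. Hence
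$$\tilde\xi=\xi(\lambda'_{t-1},\tilde z_t)\quad\text{has mean zero given the copy.}\tag{6}$$

**Growth of the Discrepancy.** Let $D_i=\mathbb E'\|\lambda_{r+i}-\lambda'_{r+i}\|$. Let $P_i$ be the largest conditional probability that a pair disagrees at time $r+i$. Then $D_{-1}=P_0=0$. Scores at the same parameter differ by at most $2$, so
$$P_i\le P_{i-1}+2\ell D_{i-1},\qquad D_i\le(1+\gamma)D_{i-1}+2\gamma(1/N+P_i).$$
The quantity $\max\{1/N+P_i,\sqrt{\ell/\gamma}\,D_i\}$ starts from $1/N$ at $i=-1$, with $P_{-1}=0$. At each step it grows by a factor of at most $1+\omega+2\omega(1+2\omega)\le e^{7\omega}$. Thus $1/N+P_i\le e^{7\omega(i+1)}/N$. Substituting into the recursion for $D_i$, and then into that for $P_i$, gives
$$D_{a-1}\le\frac{2\gamma a}Ne^{7\omega a},\qquad P_a\le\frac{4\omega^2a^2}Ne^{7\omega a}.\tag{7}$$

**Proof of (1).** Let $\bar\xi'_t$ be the average noise of the copy. Since $\xi(\cdot,z)$ is $2$-Lipschitz,
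$$\mathbb E'\|\xi_t^1-\tilde\xi\|\le2D_{a-1}+2P_a,\qquad\mathbb E'\|\bar\xi_t-\bar\xi'_t\|\le2D_{a-1}+2P_a+2/N .$$
By (6), $\mathbb E'\langle\bar\xi'_t,\tilde\xi\rangle=0$. All four noise vectors have norm at most one, so
$$\mathbb E'\langle\bar\xi_t,\xi_t^1\rangle\le\min\left\{1,\frac{2+8\omega a+16\omega^2a^2}Ne^{7\omega a}\right\}\le\min\left\{1,\frac{2e^{11\omega a}}N\right\}.$$
Put $\zeta=\min\{1,1/(22\omega\tau)\}$. Since $\min\{1,x\}\le x^\zeta$, the right side is at most $2N^{-\zeta}e^{a/(2\tau)}$.

The event $a=i$ has probability $p(1-p)^i$, and this geometric law is dominated by the exponential law with mean $\tau$. The event that no reset has occurred has probability $(1-p)^t$. Averaging over $a$ and over the chains gives
$$\mathbb E\|\bar\xi_t\|^2\le4N^{-\zeta}+(1-p)^t.\tag{8}$$
Summing (4) proves (1).

**Proof of (2).** Now $\gamma\tau\le\omega\tau\le1/22$. Set $\bar G=e^{\gamma a}(G_{r-1}+1)-1$, which is fixed under $\mathbb E'$. The pathwise inequality $|G_u-G_{u-1}|\le\gamma(G_{u-1}+1)$, used forward and backward, gives
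$$G_{t-1}\le\bar G\le e^{3\gamma a}(G_{t-1}+3\gamma a).$$
Subtracting $\langle\nabla f(\lambda'_{t-1}),\tilde\xi\rangle$, which has mean zero by (6), yields
$$|\mathbb E'\langle\nabla f(\lambda_{t-1}),\xi_t^1\rangle|\le D_{a-1}+\bar G(2D_{a-1}+2P_a).$$
Let $\psi(a)=(4\gamma a+8\omega^2a^2)e^{10\omega a}/N$, and set $a=0$ if no reset has occurred. By (7) and Cauchy–Schwarz,
$$|\mathbb E\langle\nabla f(\lambda_{t-1}),\xi_t^1\rangle|\le\mathbb E\left[\frac{2\gamma a}Ne^{7\omega a}+3\gamma a\,\psi(a)\right]+\sqrt{\mathbb EG_{t-1}^2}\left(\sqrt{\mathbb E\psi(a)^2}+(1-p)^{t/2}\right).$$
We have $20\omega\tau\le10/11$. Exponential domination therefore bounds the first expectation by $C\gamma\tau/N$, and bounds $\mathbb E\psi(a)^2$ by $C(\gamma^2\tau^2+\omega^4\tau^4)/N^2$. Consequently,
$$|\mathbb E\langle\nabla f(\lambda_{t-1}),\bar\xi_t\rangle|\le\tfrac14\mathbb EG_{t-1}^2+C\left(\frac{\gamma\tau}N+\frac{\omega^4\tau^4}{N^2}+(1-p)^t\right).$$
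Insert this and (8) into (5), use $\gamma\le1/4$, and sum over $t$. ∎

### A.3 Proof of Theorem 2

**The Instance.** Put $m=d-1$. Let $\pi$ be uniform on the states $(\alpha,\sigma,j)\in\{\pm1\}^2\times\{1,\dots,m\}$. Write $v=\sigma e_j\in\mathbb R^m$, $\phi=\frac12(\alpha,v)$ and $\lambda=\frac12(x,y)$. The minimizer is zero. Define
$$\theta=\max\left\{\frac1{\ell\tau},\ 2\sqrt{\frac{\gamma\tau}{Nm}}\right\},\qquad g(u)=\max\{-1,\min\{1,u/\theta\}\}.$$
With probability $1-2p$, the kernel keeps its state. Otherwise it *renews*: it draws $v'$ uniformly, and independently draws $\alpha'$ with mean $\frac12g(\langle v,y\rangle)$.

This kernel preserves $\pi$, because $g$ is odd and $v$ is symmetric under $\pi$. At a renewal, each value of $\alpha'$ has probability at least $1/4$, which gives Assumption 1. The Lipschitz constant in $\lambda$ is at most $p/\theta\le\ell$.

**Variance.** The processes $v_t^n$ evolve independently of one another and of $\lambda$. They agree with stationary versions after their first renewals. To compute limits, we may therefore take them stationary, with
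$$y_t=\frac\gamma N\sum_n\sum_{i\ge0}(1-\gamma)^iv_{t-i}^n .$$
We have $\mathbb E\langle v_t^n,v_{t-i}^n\rangle=(1-2p)^i$. Let $\rho=(1-\gamma)(1-2p)$, so that $2p\le1-\rho\le3p$. Summing the covariances gives
$$\mathbb E\|y_t\|^2=\frac\gamma{N(2-\gamma)}\cdot\frac{1+\rho}{1-\rho}\in\left[\frac{\gamma\tau}{6N},\frac{\gamma\tau}{2N}\right].\tag{9}$$

**Bias.** Let $J\ge1$ count the times since the last renewal of chain $1$, including the renewal time. Then $y_t=Iv_t^1+y'$, where $I=(1-(1-\gamma)^J)/N$.

Given $J$, the vector $y'$ is independent of $v_t^1$. It is a sum of independent centered terms: the stationary contributions of the other chains, and a contracted stationary contribution of chain $1$. Hence $\mathbb E[\|y'\|^2\mid J]\le\gamma\tau/(2N)$.

It follows that $W=\langle v_t^1,y'\rangle$ is conditionally symmetric, with second moment at most $\gamma\tau/(2Nm)$. By Chebyshev's inequality, $|W|\le\theta/2$ with conditional probability at least $1/2$. Since $g$ is odd and nondecreasing,
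$$\mathbb E[g(I+W)\mid J]=\tfrac12\mathbb E[g(W+I)-g(W-I)\mid J]\ge\tfrac12\min\{I/\theta,1/2\}.$$
The event $J\ge\tau$ has probability $(1-2p)^{\tau-1}\ge1/16$, and on it $I\ge\gamma\tau/(2N)$.

Finally, $\mathbb E\alpha_{t+1}^n=(1-2p)\mathbb E\alpha_t^n+p\,\mathbb Eg(\langle v_t^n,y_t\rangle)$, and $x_t$ is an exponential moving average of $N^{-1}\sum_n\alpha_t^n$. Therefore
$$\lim_{t\to\infty}\mathbb Ex_t\ge c\min\left\{1,\frac{\gamma\tau}{N\theta}\right\}\ge\frac c2\min\left\{1,\ \frac{\gamma\ell\tau^2}N,\ \sqrt{\frac{m\gamma\tau}N}\right\}.$$
Combine this with (9) and $4\,\mathbb EG_t^2\ge(\mathbb Ex_t)^2+\mathbb E\|y_t\|^2$. ∎

### A.4 Proof of Proposition 2

**Entropy Balance.** Update the chains one at a time, and then update $\lambda$. At each stage, let $H$ be the expected logarithm of the joint density with respect to $\mathrm{Leb}\otimes\pi^{\otimes N}$. At every finite time the density and $\lambda$ are bounded, so $H$ is finite.

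When chain $n$ is updated at step $t$, let $U$ denote all the other current variables. Let $\nu$ be the law of the chain given $U$, and put $\delta_{t,n}=d_{\mathrm{TV}}(\nu K_{\lambda_{t-1}},\pi)$. Convexity and data processing give
$$d_{\mathrm{KL}}(\nu K_{\lambda_{t-1}}\|\pi)\le(1-p)\,d_{\mathrm{KL}}(\nu\|\pi).$$
By the chain rule and Pinsker's inequality, this update lowers $H$ by at least $2p\,\mathbb E\delta_{t,n}^2$.

For fixed chain states, the parameter update is a diffeomorphism with Jacobian determinant at least $(1-\gamma)^d$. It raises $H$ by at most $2\gamma d$.

Inequality (4) and $\|\nabla f\|^2\le2(f-\inf f)$ imply $\|\lambda_T\|=O(T^{3/2})$. Hence $H\ge-O(\log T)$ at time $T$. With $\varepsilon_t=\sum_n\mathbb E\delta_{t,n}^2$, we conclude that
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\varepsilon_t\le d\gamma\tau.\tag{10}$$

**Bound on the Gradient.** Every $U$-measurable vector $V$ satisfies $|\mathbb E\langle V,\xi_t^n\rangle|\le2\,\mathbb E[\|V\|\delta_{t,n}]$. Taking $V=\nabla f(\lambda_{t-1})$ gives
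$$|\mathbb E\langle\nabla f(\lambda_{t-1}),\bar\xi_t\rangle|\le\tfrac14\mathbb EG_{t-1}^2+4\varepsilon_t/N .$$
Next take $V=\sum_{n'<n}\xi_t^{n'}$, and let $w^2$ be the largest second moment of a partial sum of $\xi_t^1,\dots,\xi_t^N$. Expanding the square gives $w^2\le N+4w\sqrt{N\varepsilon_t}$. Thus $\mathbb E\|\bar\xi_t\|^2\le(2+16\varepsilon_t)/N$, and (5) becomes
$$\mathbb Ef(\lambda_t)-\mathbb Ef(\lambda_{t-1})\le-\tfrac\gamma2\mathbb EG_{t-1}^2+\tfrac\gamma N(8\varepsilon_t+2\gamma).$$
Summing and applying (10) yields $\mathcal E_\infty\le(16d\gamma\tau+4\gamma)/N\le17d\gamma\tau/N$. ∎

### A.5 Proof of Theorem 3

**Constants.** Assume $\omega\tau\ge2^{26}\log_2(2N)$. Let $h$ be the least even integer with $h\ge2^{24}/\omega$. Let $k$ be the largest integer with $2^{k-1}\le\max\{1,2^{-16}N\}$. Set
$$\theta=\frac{1-(1-\gamma)^{h/2}}{2N},\qquad Q=\lceil\theta^{-2}\rceil,\qquad\varepsilon=\frac{2^{-38}}{N\tau}.$$
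We have $h\le2^{25}/\omega$, $k\le\log_2(2N)$, $\theta\ge\min\{1,\gamma h\}/(8N)$ and $\ell\ge\omega$. Therefore
$$2kh\le\tau,\qquad2^{k-1}\ge2^{-17}N,\qquad N\theta\ell h\ge2^{21}.\tag{11}$$
Choose an integer $M_k$ so large that
$$4N\tau\,\big(Q(Q+N)+4N\tau\big)(8\tau+1)/M_k\le2^{-20}.\tag{12}$$
Then, for $i=k,\dots,1$, choose a multiple $M_{i-1}$ of $M_i$ such that
$$4Q^2/M_{i-1}\le\varepsilon^22^{-M_i}/k.\tag{13}$$

**States.** There are two kinds of states.

- A *free state* is an element $u\in\mathbb Z/(hM_0)$. Its *block* is $B(u)=\lfloor u/h\rfloor\in\mathbb Z/M_0$.
- A *message of level* $i\in\{1,\dots,k\}$ is a pair $\mu=(i,S)$ with $S\subset\mathbb Z/M_i$ and $|S|\le Q$. The elements of $S$ are its *entries*.

For $i<k$, the *successor* of $(i,S)$ is $(i+1,S\bmod M_{i+1})$. Such a message *addresses* the free state $u$ if
$$B(u)\bmod M_i\in S+\{2i-1,2i\}.$$
Messages of level $k$ address no state.

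The distribution $\pi$ spreads mass $1-\varepsilon$ uniformly over the free states, and mass $\varepsilon/k$ uniformly over each level of messages.

**Features.** Write $\lambda=\frac12(x,y)$, where $x$ is a scalar and $y$ has one coordinate for each block and each message. Set $\phi(u)=\frac12(0,e_{B(u)})$ and $\phi(\mu)=\frac12(1,e_\mu)$. These features have diameter less than one.

A chain *occupies* the coordinate of its block or message. Each coordinate of $y_t$ is an exponential moving average of the fraction of chains occupying it. Likewise, $x_t$ averages the fraction of chains at messages. The minimizer has $x=\varepsilon$.

Both of our initializations have $y_0\ge0$ and $\|y_0\|\le1$, and the iteration preserves these properties. To define the kernel for all $\lambda$, we first project $y$ onto the unit ball, which is a $1$-Lipschitz operation. Call a coordinate *active* if its value exceeds $\theta$. At most $Q$ coordinates are active.

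**The Kernel.** Let $\chi(v)=\max\{0,\min\{1,v/\theta-1\}\}$. We first define a kernel $F_\lambda$. A chain at a free state $u$ receives a *ticket* with probability $1/(N\tau)$.

1. *With a ticket*, it stays at $u$ with probability $1-\chi(y_{B(u)})$. Otherwise it marks each block $B$ independently with probability
$$\frac{\chi(y_B)^2}{\chi(y_B)^2+(1-\chi(y_B))^2}.$$
Let $S$ consist of the marked blocks $B$ for which none of $B+1,\dots,B+\tau$ is marked. The chain moves to $(1,S\bmod M_1)$. Only active blocks can be marked, so $|S|\le Q$.

2. *Without a ticket*, it computes, for each message $\mu$ addressing $u$, the gap
$$g_\mu=\Big(y_\mu-\max\big(\{\theta\}\cup\{y_{\mu'}:\mu'\ne\mu\text{ addresses }u\}\big)\Big)_+ .$$
At most one gap is positive. The chain moves to the successor of that message with probability $\min\{1,\ell g_\mu/16\}$, and otherwise stays at $u$.

A chain at a message $\mu$ is *released* to the free state $u$ with probability $\pi(u)F_\lambda(u,\mu)/\pi(\mu)$, and otherwise stays at $\mu$.

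The kernel $K_\lambda$ resets with probability $p$. Otherwise it applies $F_\lambda$, followed by the rotation that sends each free state $u$ to $u+1$ and fixes the messages.

**Verification of the Assumptions.** Fix a message $\mu$ of level $i$ and two parameters $\lambda,\lambda'$. If $i=1$, a free state can move to $\mu$ only when its block is active. If $i>1$, it can do so only when an active message of level $i-1$ addresses it. By (13), the set $U$ of free states that can move to $\mu$ under either parameter satisfies
$$\pi(U)\le4Q^2/M_{i-1}\le\varepsilon\,\pi(\mu).\tag{14}$$
The total release probability is therefore at most $\varepsilon$, and $F_\lambda$ is well defined. It satisfies detailed balance by construction. The rotation also preserves $\pi$, so $K_\lambda$ is $\pi$-invariant and satisfies Assumption 1.

For Assumption 2, note that $\|y-y'\|\le2\|\lambda-\lambda'\|$. The unit vector proportional to $(\chi,1-\chi)$ is $2$-Lipschitz in $\chi\in[0,1]$. Squared Hellinger distance is subadditive over products, so the law of the marks changes by at most $2\|y-y'\|/\theta$ in total variation. Including the factor $\chi(y_{B(u)})$, rule 1 contributes at most
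$$\frac6{N\tau\theta}\|\lambda-\lambda'\|\le\frac\ell2\|\lambda-\lambda'\|,$$
where we used (11). In rule 2, each gap changes by at most $2\|y-y'\|$, and at most two gaps change. This contributes at most $\frac\ell2\|\lambda-\lambda'\|$.

Thus $F_\lambda(u,\cdot)$ is $\ell$-Lipschitz. By (14), $F_\lambda(\mu,\cdot)$ is $\varepsilon\ell$-Lipschitz. Assumption 2 follows.

**A Favorable Event.** Fix $t\ge4\tau$, put $t_0=t-4\tau$, and condition on the history through $t_0$. For each chain and each step in $(t_0,t]$, draw the following independently:

- a reset coin and a potential reset value;
- a ticket coin;
- a coin of bias $\varepsilon$, without whose success no release occurs;
- a uniform variable for rule 2, and any further randomness needed.

Let $O\subset\mathbb Z/M_k$ contain the residues of the blocks that are active or occupied at $t_0$. Include also the residues of all entries of messages that are active or occupied at $t_0$. Then $|O|\le Q(Q+N)$.

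Call the window *clean* if the following conditions hold:

- no release coin succeeds;
- every potential reset value is free;
- the blocks of these values, modulo $M_k$, are at cyclic distance greater than $4\tau$ from $O$ and from one another.

By (12) and a union bound, the window fails to be clean with probability at most $8N\tau\varepsilon+2^{-20}\le2^{-19}$.

Consider the event that exactly one ticket is issued in the window, at a step $t_1+1$ with $t_1\in[t_0+2\tau,t_0+3\tau)$. Its probability is $(1-1/(N\tau))^{4N\tau-1}\ge2^{-8}$. Given this event, define the *cohort* to consist of the chains that

- reset during $(t_0,t_0+\tau]$;
- do not reset during $(t_0+\tau,t]$;
- have a free last reset value which, rotated forward to time $t_1$, lies in the second half of its block.

Chains belong to the cohort independently, each with probability at least $\frac12\cdot2^{-6}\cdot\frac{1-\varepsilon}2\ge2^{-9}$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So, with probability at least $2^{-10}$, the cohort contains the ticket holder and has at least $2^{-10}N$ members.

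All these events hold together with a clean window with probability at least $2^{-18}-2^{-19}=2^{-19}$. We condition on coins and reset values for which they hold. The uniform variables for rule 2 remain independent.

**Isolation of the Cohort.** A coordinate that is inactive at $t_0$ can become active only by being occupied. Call a message *old* if it is active or occupied at $t_0$, or is an iterated successor of such a message. The entries of old messages have residues in $O$. Until the ticket is used, every active message is old. Afterward, the only other active messages are the one created with the ticket and its iterated successors.

Fix a cohort member, and let $b$ be the block of its last reset value. A free chain advances by at most $4\tau/h+1\le\tau$ blocks during the window. Call a block or entry *foreign* if its residue modulo $M_k$ lies outside $b+[-\tau,2\tau]$. Since $2k\le\tau$, a foreign entry never causes this member to be addressed after its last reset.

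In a clean window, all entries of old messages are foreign. The member therefore remains free until $t_1$. Also, every active block is either foreign or has already been occupied by this member since its last reset.

Let $B$ be the member's block at time $t_1$. It has occupied $B$ for at least $h/2$ consecutive times, so $y_{t_1,B}\ge2\theta$. Applied to the ticket holder, this shows that the ticket holder moves to a level-one message $\mu_1$. Write $\mu_2,\dots,\mu_k$ for its iterated successors.

For our fixed member, $B$ is marked with probability one. The blocks $B+1,\dots,B+\tau$ are inactive, so $B$ belongs to the set $S$ of rule 1. The member's earlier blocks are excluded from $S$, because $B$ is marked and lies at most $\tau$ blocks ahead of them. Thus $B$ is the only element of $S$ that is not foreign.

For $1\le i<k$, define *period $i$* to be the times $t_1+e$ with $(2i-1)h\le e<2ih$. If the member is free at such a time, its block is $B+2i-1$ or $B+2i$. We have shown that
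$$\text{in period }i\text{, each free cohort member is addressed by }\mu_i\text{ and by no other active message.}\tag{15}$$

**Doubling.** A cohort member that reaches a message stays there through time $t$. Let $A_i$ be the event that, at time $t_1+(2i-2)h+1$, one of the following holds:

- at least half of the cohort is at messages;
- at least $2^{i-1}$ cohort members are at $\mu_i$.

The ticket holder ensures $A_1$.

Suppose that $A_i$ holds with $i<k$, and condition on the history up to the first time in period $i$. If half of the cohort is already at messages, then $A_{i+1}$ holds. Otherwise at least $2^{-11}N$ members are free, and at least $2^{i-1}$ members have occupied $\mu_i$ for $h$ consecutive times. Hence $y_{\mu_i}\ge2^i\theta$ throughout the period.

By (15), the gap of $\mu_i$ is then at least $2^{i-1}\theta$. A free member therefore reaches $\mu_{i+1}$ if any of its $h$ uniform variables for this period is below $\min\{1,2^{i-5}\ell\theta\}$. These events are independent across members. By (11) and $2^i\le2^{-16}N$, each has probability at least
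$$\tfrac12\min\{1,2^{i-5}\ell\theta h\}\ge2^{i+15}/N .$$
The number of members reaching $\mu_{i+1}$ thus dominates a binomial variable with mean at least $2^{i+4}$. By Chernoff's bound, it is less than $2^i$ with probability at most $\exp(-2^{i+1})$.

These failure probabilities sum to less than $1/2$. By (11), the time in the definition of $A_k$ precedes $t$, and $A_k$ leaves at least $2^{-17}N$ chains at messages. Let $Z_t$ be the fraction of chains at messages. Removing the conditioning gives
$$\mathbb EZ_t\ge2^{-19}\cdot2^{-1}\cdot2^{-17}=2^{-37}\qquad\text{for all }t\ge4\tau.\tag{16}$$

**Conclusion.** We have $x_t=(1-\gamma)x_{t-1}+\gamma Z_t$ and $\mathbb EG_t^2\ge\frac14(\mathbb Ex_t-\varepsilon)^2$, with $\varepsilon\le2^{-40}$. The minimizer satisfies $y\ge0$ and $\|y\|\le1$, so (16) proves (ii).

For (i), start every chain at a message and take $x_0=1$, $y_0=0$. Then $\Delta\le1$. For $t<4\tau$, a chain has been neither reset nor released with probability at least $(1-p)^{4\tau}-4\tau\varepsilon\ge2^{-9}$. Together with (16), this gives $\mathbb Ex_t\ge2^{-37}$ for every $t$. ∎

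### A.6 Proof of Corollary 1

**Part (a).** By (1), it suffices to take $N\ge(4/\epsilon)^{22\omega\tau}$. For small $\epsilon$, Theorem 3 makes $C\log(2N)>\omega\tau$ necessary. The claim for JSA follows from Proposition 1.

**Part (b), Upper Bound.** Take $\gamma=\min\{1,c_\epsilon\log^2(2N)/\tau^2\}$ with $c_\epsilon>0$ small. If $N\ge8/\epsilon$, the last term of (1) is at most $\epsilon/2$. If $N<8/\epsilon$, then $\omega\tau\le\sqrt{c_\epsilon}\log(16/\epsilon)$, so (2) applies and its terms that do not involve $T$ sum to at most $\epsilon/2$. In both cases, $T=O_\epsilon(\tau+1/\gamma)$ suffices.

**Part (b), Lower Bound.** Theorem 3(i) rules out every $\gamma\ge C\log^2(2N)/\tau^2$. For the remaining stepsizes, use (3) with $\pi$ uniform on $\{0,1\}$ and $\phi(z)=z$. Let the kernel reset with probability $p$ and otherwise stay. Start $\lambda$ and all chains at $1$. By induction,
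$$\mathbb E\lambda_t-\tfrac12\ge\tfrac12\max\{(1-\gamma)^t,(1-p)^t\}.$$
The right side is at least $1/4$ for $t\le\frac12\max\{1/\gamma,\tau\}$. For $\epsilon<1/16$, this forces
$$T\ge\tfrac12\max\{1/\gamma,\tau\}\ge c\left(\tau+\frac{\tau^2}{\log^2(2N)}\right).\qquad∎$$
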